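\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Evolutionary Stability Against Multiple Mutations:\\
A Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{GRS} proved that, in a finite symmetric two-player game, a strategy
which is robust against two mutations is robust against any number of them,
and is pure. We derive the first statement from a single averaging identity,
and the second, independently, from a single pair of mutations. Neither proof
uses best responses, limits or a uniform invasion barrier.
\end{abstract}

\section{Introduction}

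An evolutionarily stable strategy (ESS), in the sense of \citet{MP}, earns more
than any one rare mutant; see \citet{May}, \citet{Wei} and \citet{HS} for the
general theory. When several mutants enter together, one of them may profit
from meeting another, and an ESS need not outperform them all \citep{Wei}.

\citet{GRS}, hereafter GRS, defined robustness against $m$ mutations for finite
symmetric two-player games by asking the incumbent to outperform each of the
$m$ mutants. They showed that this property is the same for all $m\geq 2$
(their Theorem 3.2) and that only pure strategies can have it (their Theorem
5.1). Their argument has three stages. Robustness against two mutations is
first translated, with the help of the second-order condition for an ESS, into
inequalities on best responses. The payoff differences for $m$ mutations are
then expanded and estimated, with separate cases for mutants that are best
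responses and mutants that are not. Finally, purity is deduced by letting all
the pure strategies invade at once.

In this article, we prove both theorems, under the same hypotheses, directly
from the definition. Single out one mutant. A population with many mutants is
an average of populations with only two, one of which is always the chosen
mutant. The incumbent outperforms that mutant in each of these populations,
and hence in their average. This observation replaces the first two stages
above. For purity we need only two mutants whose midpoint is the incumbent.

The closest earlier arguments that we know are in GRS. Their Theorem 2.1 also
singles out one mutant, but merges the others into one strategy, and for that
reason has to assume a uniform invasion barrier. Their proof of Theorem 4.1
passes a weak payoff inequality to a convex hull, after the best response
inequalities have been established. Their Example 2.1 is the midpoint
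construction in one particular $2\times2$ game. Later related work that we know
concerns other notions: \citet{TJ} study multiple mutations of preferences, and
\citet{SG} study states that remain best responses to all nearby states. Our
numbering of, and comparisons with, the results of GRS refer to the arXiv
version. Of the journal version we have seen only the abstract, which names
purity as the main result.

The plan is the following. Section 2 gives the definitions and the proof that
two mutations suffice. Section 3 proves purity and deduces the uniform invasion
barrier. Section 4 recovers, as consequences, the two characterizations of
robustness given by GRS. Section 5 contains closing comments.

\section{Evolutionary Stability}

Throughout, the game has $k\geq2$ pure strategies $e^1,\dots,e^k$, which are
the vertices of the probability simplex $\Delta\subset\mathbb{R}^k$. For a
fitness matrix $A$, the payoff of $q\in\Delta$ in the population $w\in\Delta$
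is
\[
u(q,w)=\sum_{i,j=1}^k q_iA_{ij}w_j .
\]
The incumbent is denoted by $p\in\Delta$, and a \emph{mutation} is any strategy
other than $p$. We say that $p$ \emph{beats $q$ in $w$} if $u(p,w)>u(q,w)$.
When mutations $r^1,\dots,r^m$ enter in proportions
$\epsilon_1,\dots,\epsilon_m>0$, the population becomes
\begin{equation}\label{pop}
w=(1-\epsilon_1-\dots-\epsilon_m)\,p+\epsilon_1r^1+\dots+\epsilon_mr^m .
\end{equation}

\begin{definition}[GRS]\label{def}
A number $\delta\in(0,1)$ is an \emph{invasion barrier} for the list of
mutations $(r^1,\dots,r^m)$ if $p$ beats every $r^i$ in the population
\eqref{pop} whenever the proportions are positive and
$\epsilon_1+\dots+\epsilon_m\leq\delta$. The strategy $p$ is \emph{robust} (or
\emph{evolutionarily stable}) \emph{against $m$ mutations} if every list of $m$
mutations has an invasion barrier.
\end{definition}

\begin{remark}\label{total}
GRS bound each proportion by a number $\bar\epsilon$, instead of bounding the
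sum. The two definitions are equivalent: take $\delta=\bar\epsilon$ in one
direction and $\bar\epsilon=\delta/m$ in the other. In both, the barrier may
depend on the list.
\end{remark}

\begin{remark}\label{repeat}
As in GRS, a list may contain repetitions. Repeating a mutation and dividing
its proportion among the copies leaves \eqref{pop} unchanged. So a barrier for
$(r,r)$ is a barrier for $r$ alone, and robustness against $m$ mutations
implies robustness against fewer.
\end{remark}

Robustness against one mutation is the ESS property. It is weaker than
robustness against two even for pure strategies, as GRS expected (their Remark
5.2).

\begin{example}\label{ex}
Let $p=e^3$ and
\[
A=\begin{pmatrix}-2&1&0\\ 1&-2&0\\ 0&0&0\end{pmatrix}.
\]
The incumbent earns $0$ in every population. A lone mutation $r$ in proportion
$\epsilon$ earns $-2\epsilon(r_1^2-r_1r_2+r_2^2)<0$, so $p$ is an ESS. But if
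$e^1$ and $e^2$ enter in proportions $\epsilon$ and $3\epsilon$, then $e^1$
earns $\epsilon>0$.
\end{example}

We now show that further mutations impose no further condition.

\begin{theorem}\label{main}
If $\delta$ is an invasion barrier for each pair of mutations $(r^i,r^j)$,
$1\leq i,j\leq m$, then it is an invasion barrier for $(r^1,\dots,r^m)$.
Consequently, for every $m>2$, robustness against two mutations and robustness
against $m$ mutations are equivalent.
\end{theorem}

\begin{proof}
By Remark \ref{repeat} we may assume $m\geq2$. Let $w$ be the population
\eqref{pop}, with positive proportions of sum at most $\delta$. Fix $i$ and put
$\sigma=\sum_{j\neq i}\epsilon_j$. Then
\begin{equation}\label{avg}
w=\sum_{j\neq i}\frac{\epsilon_j}{\sigma}
\Bigl[(1-\epsilon_i-\sigma)\,p+\epsilon_i r^i+\sigma r^j\Bigr].
\end{equation}
Each bracket is a population with the two mutations $r^i,r^j$ in positive
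proportions of sum $\epsilon_i+\sigma\leq\delta$, so $p$ beats $r^i$ in it.
Payoffs are linear in the population, so $p$ beats $r^i$ in the average $w$.

If $p$ is robust against two mutations, we apply this with the least of the
barriers of the finitely many pairs in a given list. The converse is Remark
\ref{repeat}.
\end{proof}

\begin{remark}
The proof of Theorem 2.1 of GRS pairs $r^i$ with the merged strategy
$\sum_{j\neq i}(\epsilon_j/\sigma)r^j$. That strategy moves with the
proportions, so one barrier is needed for a continuum of pairs. GRS obtain such
a barrier only at the end of their article, as a consequence of the equivalence
itself. In \eqref{avg} the pairs stay fixed as the proportions vary.
\end{remark}

From now on, \emph{robust against multiple mutations} means robust against $m$
mutations for one, and hence for every, $m\geq2$.

\section{Pure Strategies and Uniform Invasion Barrier}

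Two mutations that deviate from the incumbent in opposite directions can enter
without changing the population. This gives purity, with no appeal to Theorem
\ref{main}.

\begin{theorem}\label{pure}
A strategy that is robust against two mutations is pure.
\end{theorem}

\begin{proof}
If $p$ is not a vertex of $\Delta$, then $p=\frac12(q+r)$ for some mutations
$q,r$. When these enter in equal proportions, the population is still $p$.
Robustness gives $u(p,p)>u(q,p)$ and $u(p,p)>u(r,p)$, and the average of these
inequalities is $u(p,p)>u(p,p)$.
\end{proof}

The two theorems yield one barrier for all lists. The reduction to pure
mutations used below is that of GRS (their Theorem 5.2 and Remark 5.1).

\begin{theorem}\label{unif}
If $p$ is robust against two mutations, then a single $\delta\in(0,1)$ is an
invasion barrier for all lists of mutations, of all lengths.
\end{theorem}

\begin{proof}
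By Theorem \ref{pure} we may relabel so that $p=e^k$. Let $\delta$ be a common
barrier for the pairs $(e^i,e^j)$ with $i,j<k$. Any $w\in\Delta\setminus\{p\}$
is the population in which the mutations $e^j$ with $j<k$ and $w_j>0$ have
entered in proportions $w_j$, of sum $1-w_k$. Hence, by Theorem \ref{main},
\begin{equation}\label{present}
u(p,w)>u(e^j,w)\qquad\text{whenever } w_k\geq1-\delta,\ j<k\text{ and }w_j>0 .
\end{equation}
Now let $w$ be given by \eqref{pop}, for any mutations and any positive
proportions of sum at most $\delta$. Then $w_k\geq1-\delta$ and
$w_j\geq\epsilon_ir^i_j$. In the sum
\[
u(p,w)-u(r^i,w)=\sum_{j<k}r^i_j\,\bigl[u(p,w)-u(e^j,w)\bigr],
\]
every term with $r^i_j>0$ is therefore positive by \eqref{present}. There is
such a term because $r^i\neq p$.
\end{proof}

\begin{remark}
In the convention of GRS (Remark \ref{total}), $\delta/m$ is a uniform invasion
barrier for $m$ mutations.
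\end{remark}

\section{Local Dominance and an Equivalent Formulation}

The proofs above did not use the characterizations of robustness found by GRS
(their Theorems 3.1 and 4.1). For completeness we now derive them. Write
$BR(p)$ for the set of $q\in\Delta$ that maximize $u(q,p)$, and put
\[
d(q,w)=u(p,w)-u(q,w).
\]
This function is affine in each variable, and $d(p,\cdot)=0$.

\begin{definition}[GRS]
The strategy $p$ is \emph{locally dominant} if it has a neighborhood $U$ in
$\Delta$ such that $d(s,w)\geq0$ and $d(w,w)>0$ for all
$s,w\in U\setminus\{p\}$.
\end{definition}

\begin{theorem}\label{char}
Each of the following conditions on $p\in\Delta$ implies the other two:
\begin{enumerate}[{\bf (a)}]
\item $p$ is robust against multiple mutations;
\item $p$ is locally dominant;
\item $p\in BR(p)$, and $d(q,q)>0$ and $d(q,r)\geq0$ for all
$q\in BR(p)\setminus\{p\}$ and $r\in\Delta$.
\end{enumerate}
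\end{theorem}

\begin{proof}
(a) $\Rightarrow$ (b). Take $p=e^k$ and $\delta$ as in \eqref{present}, and let
$U=\{w\in\Delta: w_k>1-\delta\}$. We have $d(s,w)=\sum_{j<k}s_j\,d(e^j,w)$. By
\eqref{present}, this is positive when $s=w\in U\setminus\{p\}$, and it is
nonnegative for every $s$ when $w\in U$ has full support. Such $w$ are dense in
$U$, so $d(s,w)\geq0$ for all $w\in U$.

(b) $\Rightarrow$ (c). For mutations $q,r$, let $q^t=(1-t)p+tq$ and
$r^t=(1-t)p+tr$. For small $t>0$, the quantity
\[
t^{-1}d(q^t,r^t)=(1-t)\,d(q,p)+t\,d(q,r)
\]
is nonnegative, and it is positive if $r=q$. Letting $t\to0$ gives
$d(q,p)\geq0$, so $p\in BR(p)$. If also $q\in BR(p)$, then $d(q,p)=0$. This
settles the case $r=p$, and the display gives $d(q,q)>0$ and $d(q,r)\geq0$ for
$r\neq p$.

(c) $\Rightarrow$ (a). If mutations $q,r$ enter in proportions
$\epsilon_1,\epsilon_2>0$, then
\[
d(q,w)=(1-\epsilon_1-\epsilon_2)\,d(q,p)+\epsilon_1d(q,q)+\epsilon_2d(q,r).
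\]
For $q\in BR(p)$ this is positive by (c). For $q\notin BR(p)$ we have
$d(q,p)>0$, so it is positive once $\epsilon_1+\epsilon_2$ is small. The same
holds with $q$ and $r$ exchanged. Thus $p$ is robust against two mutations, and
Theorem \ref{main} applies.
\end{proof}

\begin{remark}
The last two implications use essentially the computations of GRS, and we claim
no novelty for them.
\end{remark}

\section{Conclusions}

For finite symmetric two-player games, the passage from two mutations to any
number rests on the identity \eqref{avg}, and purity rests on the fact that a
non-pure strategy is a midpoint. The passage does not shrink the barrier on the
total proportion of mutants. By Example \ref{ex}, two mutations cannot be
replaced by one.

The proof of Theorem \ref{main} uses only one property of the payoffs: for each
mutation $q$, the populations in which $p$ beats $q$ form a convex set. That
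theorem therefore holds, with the same proof, for any convex strategy set and
any payoff function with this property. In games with three or more players the
payoff is in general nonlinear in the population and the property can fail. Our
argument does not decide how many mutations have to be tested in such games.

\end{document}
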